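# A short convergence proof for off-policy Monte Carlo with variable behaviour policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Armstrong's theorem that off-policy Monte Carlo finds the correct Q-values when the probability of following the evaluation policy decays slowly. The proof uses one truncation and one fourth moment, and quotes no law of large numbers. It allows faster decay than the original, and the decay need not be monotone. The original statement asks only that rewards have finite mean, but its proof uses finite variance. A counter-example shows that a finite mean is not enough. The short proof assumes finite variance, and an appendix weakens this to the optimal logarithmic moment.

**Keywords:** Monte Carlo, off-policy evaluation, importance sampling, almost sure convergence

## 1 Off-policy Monte Carlo

An off-policy Monte Carlo agent [4] runs repeated episodes in a Markov decision process (MDP). It follows a *behaviour policy* $\rho_n$ in episode $n$, and uses the results to estimate the Q-values of an *evaluation policy* $\pi$. All policies are Markov, and $\rho_n(a|s)>0$ whenever $\pi(a|s)>0$. As in Armstrong's paper [1], the policies are fixed in advance and the episodes are independent.

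**Assumption 1.** *The following conditions, taken from [1], hold throughout:*

- *(a) There are finitely many states and actions.*
- *(b) Under every policy, an episode has finite expected length.*
- *(c) Each one-step reward has finite mean.*
- *(d) Under $\pi$, each state-action pair has positive probability of being visited.*

Fix a pair $(s,a)$. Let $I_n$ be the indicator that episode $n$ visits it, and let $p_n=\mathrm E I_n$. If there is a visit, the *continuation* $H_n$ is the part of the episode from the first visit onwards, including rewards. A continuation with state-action pairs $(s_1,a_1)=(s,a),\dots,(s_L,a_L)$ has length $L$, total reward $R$, and weight

$$w_n=\prod_{k=2}^{L}\frac{\pi(a_k|s_k)}{\rho_n(a_k|s_k)}.$$

Products containing $I_n$ are read as zero when there is no visit. The agent records

$$N_n=\sum_{k\le n}I_k,\qquad W_n=\sum_{k\le n}I_kw_k,\qquad S_n=\sum_{k\le n}I_kw_kR(H_k).$$

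Its estimate is $S_n/N_n$ for *ordinary importance sampling*, and $S_n/W_n$ for *weighted importance sampling*.

Write $P_\pi$ and $\mathrm E_\pi$ for probability and expectation over continuations that start at $(s,a)$ and then follow $\pi$. The correct Q-value is $\mathrm E_\pi R$. For every function $g$ of the continuation that is non-negative or $P_\pi$-integrable,

$$\mathrm E\,[I_nw_n\,g(H_n)]=p_n\,\mathrm E_\pi g. \tag{1}$$

Indeed, given a visit, the continuation starts at $(s,a)$ and follows $\rho_n$, by the Markov property. Multiplying the probability of a path by $w_n$ replaces each factor $\rho_n(a_k|s_k)$ by $\pi(a_k|s_k)$. The law of the rewards along a given path does not depend on the policy, so summing over paths gives (1).

## 2 Varying the behaviour policy

Write the behaviour policies as mixtures

$$\rho_n=(1-\theta_n)\pi+\theta_n\pi'_n,$$

with $\theta_n\in[0,1)$ and arbitrary policies $\pi'_n$. Put $\sigma_n=1/(1-\theta_n)$. Such a representation exists exactly when $\rho_n\ge\pi/\sigma_n$. In particular,

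$$w_n\le\sigma_n^{L}. \tag{2}$$

The main theorem of [1] (Theorem 2 there) states that both estimates converge almost surely to the correct Q-values, provided that for some $\delta>0$,

$$\sigma_n\text{ is eventually non-decreasing, and eventually }\ \sigma_n^{\sqrt{\log n}}<n^{1-\delta}. \tag{3}$$

Its proof also uses a finite bound on the expected squared rewards (the constant $S$ in [1, Section 4.2]). This hypothesis is missing from the statement, and it cannot simply be dropped:

**Theorem 1.** *There are an MDP and policies satisfying Assumption 1 and (3) such that, at some state-action pair, almost surely neither estimate has a finite limit.*

The example is in Section 3. With the missing hypothesis supplied, a weaker condition than (3) is enough:

**Theorem 2.** *Suppose that the one-step rewards have finite variance, and that*

$$\log\sigma_n=o\!\left(\frac{\log n}{\log\log n}\right). \tag{4}$$

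*Then, almost surely, both estimates converge to the Q-value of $\pi$ at every state-action pair.*

The proof, in Section 4, is the main contribution of this paper. Armstrong's theorem is a special case:

**Corollary 1.** *If the rewards have finite variance and (3) holds, then both estimates converge almost surely to the correct Q-values.*

*Proof.* Taking logarithms in (3) gives $\log\sigma_n<\sqrt{\log n}$ for large $n$, which implies (4). □

Appendix A shows that, in Corollary 1, it is enough for each reward $r$ to satisfy $\mathrm E\big[|r|\sqrt{\log(e+|r|)}\big]<\infty$. The example for Theorem 1 shows that no smaller power of the logarithm will do.

## 3 Failure to converge with finite means

This section proves Theorem 1, and is not needed for Theorem 2. As in the counter-example of [1, Section 3], rare large weighted rewards recur by the second Borel–Cantelli lemma. Here they do so even though (3) holds.

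The MDP starts in a state $x$, whose only action leads to a state $y$ with reward $0$. At $y$ there are two actions, $a$ and $b$, and both end the episode. Action $b$ pays $0$. Action $a$ pays a random reward $r$, where

$$P\big(r=2^{j^2}\big)=\frac{2^{-j^2}}{j(j+1)}\qquad(j\ge1),$$

and $r=0$ otherwise. Then $\mathrm Er=1$, and $\mathrm E[r\log^\alpha(e+r)]<\infty$ for every $\alpha<1/2$. Let $\pi(a|y)=\pi(b|y)=1/2$.

Consider the disjoint blocks of episodes $B_j=\{n:2^{j^2}\le n<2^{j^2+j}\}$. Put $v_n=n/2^{j^2}$ on $B_j$, and $v_n=1$ outside the blocks. Define

$$\rho_n(a|y)=\frac1{2v_n},\qquad \sigma_n=2^{\sqrt{\log_2n}}.$$

Since $1\le v_n\le\sigma_n$, the policies satisfy $\rho_n\ge\pi/\sigma_n$. Condition (3) holds because $\sigma_n$ increases and $\sigma_n^{\sqrt{\log n}}=n^{\sqrt{\log2}}<n^{0.9}$ for $n>1$.

At the initial state-action pair, $N_n=n$. Let $X_n=S_n-S_{n-1}$. For $n\in B_j$, choosing $a$ and receiving $2^{j^2}$ gives $X_n=v_n2^{j^2}=n$. Therefore

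$$\sum_nP(X_n=n)\ \ge\ \sum_j\frac1{2j(j+1)}\sum_{n\in B_j}\frac1n\ \ge\ \sum_j\frac{\log2}{2(j+1)}=\infty .$$

By independence, almost surely $X_n=n$ infinitely often. A finite limit for $S_n/n$ would force $X_n/n\to0$, so the ordinary estimate has none. Lemma 1 below, with $f=1$, makes no use of the rewards and gives $W_n/n\to1$ almost surely. So the weighted estimate has no finite limit either. □

*Remark 1.* The $o$ in (4) cannot be replaced by $O$, even for bounded rewards. Change action $a$ so that, with equal probabilities, it either returns to $y$ with reward $0$ or ends the episode with reward $1$. For $n\ge3$, take $k_n=\lceil\log_4\log n\rceil$, $\sigma_n=n^{1/k_n}$ and $\rho_n(a|y)=1/(2\sigma_n)$. Collecting the reward on the $k_n$-th use of $a$ gives $X_n=n$, and has probability $4^{-k_n}/n\ge1/(4n\log n)$. These probabilities have infinite sum, so the ordinary estimate again fails to converge.

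## 4 Proof of convergence

### 4.1 Infinite variance

Convergence with changing sampling policies is known when the weights are bounded [6]. It is also known when the weighted rewards have a uniformly bounded moment of some order $q>1$ [5]. Neither condition need hold here. In the MDP of Remark 1, which is modelled on [1, Section 4.1], the $q$-th moment is $\sum_{k\ge1}(\sigma_n^{q-1}/4)^k$. This is eventually infinite whenever $\sigma_n\to\infty$.

The proof in [1] handles this by decomposing episodes according to length, proving convergence along lacunary subsequences, and interpolating separately for positive and negative rewards. The proof below keeps its two basic observations: visits are frequent, and long episodes are rare. It then truncates each weighted reward once, and uses (1) to measure the discarded part under $\pi$, where the weight disappears as a factor.

Bounding the discarded part by a change of measure and Cauchy–Schwarz is the method of Chatterjee and Diaconis [2], who use it for $L^1$ bounds with a fixed sampling law. The fourth-moment argument is Cantelli's (see [3, Chapter IV, §3]), and the last step of the lemma is the easy case of Kronecker's lemma. Each step is proved in full.

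### 4.2 Proving convergence

Assume (4), fix $(s,a)$, and let $b_n=p_1+\dots+p_n$ be the expected number of visits. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Choose a path from an initial state to $(s,a)$, with $m$ actions and probability $\tau>0$ under $\pi$. Under $\rho_n$ its probability is at least $\tau\sigma_n^{-m}=n^{-o(1)}$. Hence $p_n\ge cn^{-1/16}$, and

$$cn^{15/16}\le b_n\le n. \tag{5}$$

From each of the finitely many states, $\pi$ can reach a terminal state. So there are $k$ and $\varepsilon>0$ such that, from any state, it does so within $k$ steps with probability at least $\varepsilon$. Applying this to successive blocks of $k$ steps gives a $\gamma>0$ with

$$P_\pi(L>l)\le Ce^{-\gamma l}\qquad(l\ge0). \tag{6}$$

**Lemma 1.** *Let $f$ be a function of the continuation with $\mathrm E_\pi f^2<\infty$, and put $X_n=I_nw_nf(H_n)$. Then, almost surely,*

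$$\frac{X_1+\dots+X_n}{b_n}\to\mathrm E_\pi f\qquad\text{and}\qquad\frac{N_n}{b_n}\to1.$$

*Proof.* Split $X_n=Y_n+Z_n$, where $Y_n=X_n\mathbf 1\{|X_n|\le n^{1/8}\}$. By (1), the sum $X_1+\dots+X_n$ has mean $b_n\mathrm E_\pi f$. For the first limit, it is therefore enough to show that the centred partial sums of the $Y_k$ and of the $Z_k$ are almost surely $o(b_n)$.

*Small values.* Let $T_n=\sum_{k\le n}(Y_k-\mathrm EY_k)$. Its summands are independent, centred, and bounded by $2n^{1/8}$. In the expansion of $T_n^4$, only terms whose indices match in pairs can have non-zero mean, and there are at most $3n^2$ of these. So $\mathrm ET_n^4\le48n^{5/2}$, and by (5),

$$\mathrm E\sum_n(T_n/b_n)^4\le C\sum_nn^{-5/4}<\infty .$$

Thus $T_n/b_n\to0$ almost surely. The same argument with $I_k$ in place of $Y_k$ gives $N_n/b_n\to1$.

*Large values.* Put $l_n=(4/\gamma)\log\log n$. By (4), $\sigma_n^{l_n}\log^2n\le n^{1/8}$ for large $n$. For such $n$, the bounds (2) and (6) and Markov's inequality give

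$$P_\pi\big(w_n|f|>n^{1/8}\big)\le P_\pi(L>l_n)+P_\pi\big(|f|>\log^2n\big)\le\frac C{\log^4n}.$$

By (1) and Cauchy–Schwarz,

$$\mathrm E|Z_n|=p_n\,\mathrm E_\pi\big[\,|f|\,\mathbf 1\{w_n|f|>n^{1/8}\}\big]\le\frac{Cp_n}{\log^2n}.$$

Since $p_n=b_n-b_{n-1}$ and $b_n\le n$, it follows for large $n$ that

$$\frac{\mathrm E|Z_n|}{b_n}\le C\int_{b_{n-1}}^{b_n}\frac{dt}{t\log^2t}.$$

The right side is summable. Hence the variables $D_k=|Z_k-\mathrm EZ_k|/b_k$ have a finite sum almost surely. Dominated convergence for series now gives

$$\frac1{b_n}\sum_{k\le n}|Z_k-\mathrm EZ_k|=\sum_{k\le n}\frac{b_k}{b_n}D_k\to0. \qquad\square$$

*Proof of Theorem 2.* Given the states and actions, $R$ is a sum of $L$ rewards with uniformly bounded second moments. So $\mathrm E_\pi R^2\le C\,\mathrm E_\pi L^2<\infty$, by (6). Lemma 1, with $f=R$ and with $f=1$, gives almost surely

$$S_n/b_n\to\mathrm E_\pi R,\qquad W_n/b_n\to1,\qquad N_n/b_n\to1 .$$

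Both $S_n/N_n$ and $S_n/W_n$ therefore converge to $\mathrm E_\pi R$. As there are finitely many pairs $(s,a)$, this holds almost surely for all of them at once. □

*Remark 2.* The policies $\pi'_n$ may also depend on earlier episodes, as long as $\sigma_n$ is deterministic. Take $p_n$, and the expectations of $Y_n$, $Z_n$ and $|Z_n|$, conditionally on the first $n-1$ episodes. Then $b_n$ is determined by those episodes, and (5) holds surely. Up to time $n$, the process $T_k$ is a martingale with increments bounded by $M=2n^{1/8}$. Thus $\mathrm ET_k^2\le kM^2$, and expanding gives $\mathrm ET_k^4-\mathrm ET_{k-1}^4\le11kM^4$. So $\mathrm ET_n^4\le Cn^{5/2}$ again, and the rest of the proof is unchanged.

## A Note on the variance assumption

This appendix closes the gap between Theorem 1 and Corollary 1. It treats rewards that the proof in [1] does not cover, and nothing above depends on it.

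**Theorem 3.** *Let $0\le\alpha\le1/2$ and $\varphi(z)=z\log^\alpha(e+z)$. Suppose that $\log\sigma_n=O(\log^\alpha n)$, and that $\mathrm E\varphi(|r|)<\infty$ for each one-step reward $r$. Then both estimates converge almost surely to the correct Q-values.*

The case $\alpha=1/2$ covers condition (3). The case $\alpha=0$ shows that finite means do suffice when $\theta_n$ stays bounded away from $1$.

The proof uses Kolmogorov's criterion [3, Chapter IV, §3]: if the $Y_n$ are independent, $0<b_n\uparrow\infty$ and $\sum_n\mathrm{Var}(Y_n)/b_n^2<\infty$, then $b_n^{-1}\sum_{k\le n}(Y_k-\mathrm EY_k)\to0$ almost surely.

*Proof.* Condition (4) holds, so (5), (6) and the limits $N_n/b_n\to1$ and $W_n/b_n\to1$ remain valid. It remains to show that $S_n/b_n\to\mathrm E_\pi R$.

Put $t_n=\log b_n$. On a continuation that is possible under $\pi$, each factor of $w_n$ lies between the least positive value of $\pi$ and $\sigma_n$. By (5), there are thus constants $K\ge1$ and $n_0$ such that $t_n\ge1$ and $|\log w_n|\le KLt_n^\alpha$ for $n\ge n_0$.

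Fix such a continuation with $R\ne0$, and put $u=\log|R|$ and $\Lambda=\log(e+|R|)$. Since $t_n\le\Lambda+|t_n-u|$, it follows that $t_n^\alpha\le2\Lambda^\alpha+|t_n-u|^{1/2}$. The arithmetic-geometric mean inequality then gives

$$|\log w_n|\le A+\tfrac12|t_n-u|,\qquad\text{where }A=3K^2L^2\Lambda^\alpha .$$

For any real $z$, the indices with $z\le t_n<z+1$ have $\sum p_n\le e^{z+1}$, and hence $\sum p_n/b_n\le e$. Grouping the indices by the integer part of $t_n-u$ yields

$$\sum_{n\ge n_0}\frac{p_n}{b_n}\,e^{-|t_n-u-\log w_n|}\le2e\sum_{k\ge0}\min\big(1,e^{A-k/2}\big)\le CA, \tag{7}$$

with an absolute constant $C$.

Now let $X_n=I_nw_nR(H_n)$. By (1) and the identity $\min(1,z^2)=ze^{-|\log z|}$ for $z>0$,

$$\mathrm E\min\big(1,X_n^2/b_n^2\big)=\frac{p_n}{b_n}\,\mathrm E_\pi\big[\,|R|\,e^{-|t_n-u-\log w_n|}\big],$$

where the integrand is zero if $R=0$. By (7), the sum over $n\ge n_0$ is at most $C\,\mathrm E_\pi[L^2\varphi(|R|)]$. If $r_1,\dots,r_L$ are the rewards, then

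$$\varphi(|R|)\le\varphi\big(L\max_i|r_i|\big)\le L^2\sum_i\varphi(|r_i|).$$

Conditioning on the states and actions shows that $\mathrm E_\pi[L^2\varphi(|R|)]\le C\,\mathrm E_\pi L^5$, which is finite by (6). Therefore

$$\sum_n\mathrm E\min\big(1,X_n^2/b_n^2\big)<\infty. \tag{8}$$

Set $Y_n=X_n\mathbf 1\{|X_n|\le b_n\}$. By (8) and the first Borel–Cantelli lemma, almost surely $X_n=Y_n$ for all large $n$. By (8) and Kolmogorov's criterion, $b_n^{-1}\sum_{k\le n}(Y_k-\mathrm EY_k)\to0$ almost surely. Finally, $w_n/b_n\le\sigma_n^L/b_n\to0$ on each continuation, so (1) and dominated convergence give

$$\mathrm EY_n/p_n=\mathrm E_\pi\big[R\,\mathbf 1\{w_n|R|\le b_n\}\big]\to\mathrm E_\pi R .$$

Averaging with the weights $p_k$ gives $b_n^{-1}\sum_{k\le n}\mathrm EY_k\to\mathrm E_\pi R$. Together, these three facts give $S_n/b_n\to\mathrm E_\pi R$ almost surely. □
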